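# The Critical Stability Margin for Uniform Estimation of Time-Varying Autoregressions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric theory for time-varying AR($p$) models usually keeps the characteristic roots at a fixed distance inside the unit circle. We determine how small this distance can be. The coefficients range over a sufficiently large Hölder ball of smoothness $r\ge1$ on the real line, the errors are independent and sub-Gaussian, and the process starts at zero. For $p\ge2$ the critical distance is $n^{-r/(r+p)}$, except when $r>p\ge4$, where it is $n^{-1/2}$. Above a constant multiple of this distance, the coefficients can be estimated consistently in the supremum norm, uniformly over the class. Below a smaller multiple, no estimator is consistent uniformly over the class, even at a single date and with Gaussian errors. For $r\le p$, and distances exceeding the critical one by a logarithmic factor, we find the minimax uniform rate in the prediction norm. For $p=1$, the usual rate is attained with no stability condition.

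**Keywords:** Nonparametric estimation; uniform consistency; local stationarity; near unit roots; minimax rates.

**JEL-Classification:** C14, C22.

## 1 Motivation and Main Results

Time-varying autoregressions are a leading application of uniform convergence theory for heterogeneous data. Kristensen (2008), extending Hansen (2008), treats a kernel estimator of the AR(1) coefficient under the condition $\sup_\tau|a(\tau)|<1$; see Matsuoka and Torrent (2026) for the general fixed-design theory. At higher orders, the standard assumption is that at every date all characteristic roots have modulus at most $1-\delta$, for a fixed $\delta>0$. This assumption underlies local stationarity (Dahlhaus, 1996) and the minimax theory of estimation (Moulines et al., 2005) and forecasting (Giraud et al., 2015). Andrews and Li (2025) obtain pointwise inference in an AR(1) model whose root may approach unity.

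We ask how large the *stability margin* $\delta$ has to be. With constant coefficients no margin is needed, since least squares is consistent wherever the roots lie (Lai and Wei, 1983). Under the conditions below, the time-varying AR(1) model needs none either. At every higher order there is a critical margin, shrinking polynomially with the sample size, below which the worst-case error of every estimator stays bounded away from zero. We find this margin, up to a constant factor, for every order $p\ge2$ and smoothness $r\ge1$.

The closest antecedents of the exponents are deterministic. The exponent $1/(p+1)$ appears in the method of freezing for Lipschitz differential systems (Vinograd, 1983). The exponent $r/(r+p)$ appears for weakly hyperbolic equations, in Colombini et al. (1983) for $p=2$ and in Ohya and Tarama (1986) for $r\le2$. We borrow ideas from that literature and credit them where they are used. We know of no earlier statistical threshold of this kind.

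This section states the main results. Section 2 gives two examples, and Section 3 contains the proofs.

We observe
$$W_t=a(t/n)'X_{t-1}+\varepsilon_t,\qquad X_t=(W_t,\dots,W_{t-p+1})',\qquad t=1,\dots,n,$$
with $W_t=0$ for $t\le0$. The characteristic polynomial at date $\tau$ is $P(\tau,z)=z^p-\sum_{j=1}^pa_j(\tau)z^{p-j}$. Fix $r\ge1$, put $\ell=\lceil r\rceil-1$, and write $|\cdot|$ for the Euclidean norm. We use three conditions.

**A.1** The $\varepsilon_t$ are independent with mean zero, $E\varepsilon_t^2\ge\sigma^2>0$, and $Ee^{\lambda\varepsilon_t}\le e^{\nu^2\lambda^2/2}$ for all real $\lambda$.

**A.2** The function $a:\mathbb R\to\mathbb R^p$ has $\ell$ derivatives, and $|a^{(\ell)}(\tau)-a^{(\ell)}(\tau')|\le L|\tau-\tau'|^{r-\ell}$.

**A.3** For every $\tau\in\mathbb R$, all roots of $P(\tau,\cdot)$ have modulus at most $1-\delta$, where $\delta=\delta_n\in(0,1/4]$.

Let $\mathcal A(\delta)$ be the class of functions satisfying (A.2)–(A.3). The errors need not be identically distributed or have densities, and no mixing condition is imposed. We require (A.2)–(A.3) on the whole line because Lemma 6 uses stability on both sides of each date.

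For a bandwidth $h$, let $I(\tau)=\{1\le t\le n:|t/n-\tau|\le h\}$. The local polynomial estimator with uniform kernel is $\hat a_h(\tau)=\hat q(\tau)$, where $\hat q$ minimizes
$$\sum_{t\in I(\tau)}\big(W_t-q(t/n)'X_{t-1}\big)^2\tag{1}$$
over $\mathbb R^p$-valued polynomials of degree at most $\ell$. Put $S(\tau)=\sum_{t\in I(\tau)}|X_{t-1}|^2$.

We also use a version that discards windows in which the data are too large. Take $h=(\log n)^2/n$, and call a grid point $\tau=t/n$ *quiet* if $h^{2r}S(\tau)\le1$. Let $\tilde a(\tau)$ be the value of $\hat a_h$ at the nearest quiet point, or zero if there is none. This estimator does not depend on $\delta$ or $L$.

Define
$$\delta_n^*=\begin{cases}n^{-1/2}&\text{if } r>p\ge4,\\ n^{-r/(r+p)}&\text{otherwise.}\end{cases}$$

**Theorem 1** *Let $p\ge2$ and $r\ge1$.*

*(i) Under (A.1), there is $C=C(p,r,L,\sigma,\nu)$ such that, if $\delta_n\ge C\delta_n^*$, then for every $x>0$,*
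$$\sup_{a\in\mathcal A(\delta_n)}\Pr\Big(\sup_{0\le\tau\le1}|\tilde a(\tau)-a(\tau)|>x\Big)\to0.$$

*(ii) Let the errors be i.i.d. $N(0,1)$. There are $c,L_0>0$, depending only on $(p,r)$, such that, if $L\ge L_0$ and $\delta_n\le c\delta_n^*$, then every sequence of estimators $T_n$ satisfies*
$$\liminf_{n\to\infty}\sup_{a\in\mathcal A(\delta_n)}\Pr\big(|T_n-a_1(1)|\ge1/5\big)\ge1/2.$$

Part (ii) combines two effects. First, a process that is stable at every date can still explode through the movement of its coefficients. Second, once it has exploded, coefficient variations of size $n^{-r}$ conceal the errors, and with them the non-dominant roots.

To state rates, identify $v\in\mathbb R^p$ with the polynomial $v(z)=\sum_jv_jz^{p-j}$, and define the *prediction norm*
$$\|v\|_\tau^2=\frac1{2\pi}\int_0^{2\pi}\left|\frac{v(e^{\mathrm i\omega})}{P(\tau,e^{\mathrm i\omega})}\right|^2d\omega .$$
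This is the excess mean squared forecast error caused by a coefficient error $v$ in the stationary model with coefficients $a(\tau)$ and unit error variance. Under (A.3),
$$2^{-p}|v|\le\|v\|_\tau\le\sqrt p\,\delta^{1/2-p}|v|.\tag{2}$$

**Theorem 2** *Let $p\ge2$ and $1\le r\le p$, and assume (A.1). Put*
$$h=\Big(\frac{\delta_n^{2p-1}\log n}{n}\Big)^{1/(2r+1)},\qquad \psi_n=\delta_n^{-\frac{2p-1}{4r+2}}\Big(\frac{\log n}{n}\Big)^{\frac r{2r+1}}.$$
*There are $c,C>0$, depending only on $(p,r,L,\sigma,\nu)$, such that, if $\delta_n\ge C(\log n/n)^{r/(r+p)}$, then*
$$\sup_{a\in\mathcal A(\delta_n)}\Pr\Big(\sup_{0\le\tau\le1}\|\hat a_h(\tau)-a(\tau)\|_\tau>C\psi_n\Big)\to0.$$
*For such $\delta_n$ and i.i.d. $N(0,1)$ errors, every sequence of estimators $T_n(\cdot)$ satisfies*
$$\liminf_{n\to\infty}\sup_{a\in\mathcal A(\delta_n)}\Pr\Big(\sup_{0\le\tau\le1}\|T_n(\tau)-a(\tau)\|_\tau\ge c\psi_n\Big)\ge1/2.$$

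**Remark 3**

1. *For fixed $\delta$, $\psi_n$ is the usual uniform rate. At the smallest margin allowed in Theorem 2, it has order $\delta_n^{1/2}$. The error therefore still vanishes polynomially within a logarithmic factor of the threshold.*
2. *Theorem 2 also holds for $r>p$ if $\delta_n\ge C(\log n/n)^{1/(2r-2p+2)}$, because its proof needs only (13) below. We do not determine the minimax rate for the remaining margins, or in the Euclidean norm.*
3. *Theorem 1(ii) is a worst-case statement, and the difficult coefficient functions depend on $n$. It applies a fortiori to classes that allow unit or explosive roots.*

## 2 Two Examples

The first example is the AR(1) model of Kristensen (2008, Theorem 3). Here there is no second root to conceal. Let $\check a_h$ be defined as $\hat a_h$, but with the $t$-th term of (1) divided by $1+W_{t-1}^2$. This is self-weighting in the sense of Ling (2005). Our moment condition is stronger than Kristensen's, but the coefficient may pass through stationary, unit root and explosive episodes.

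**Theorem 4** *Let $p=1$, assume (A.1), and take $h=(\log n/n)^{1/(2r+1)}$. Uniformly over all $a$ satisfying (A.2) and all fixed initial values,*
$$\sup_{0\le\tau\le1}|\check a_h(\tau)-a(\tau)|=O_P\big((\log n/n)^{r/(2r+1)}\big).$$

The second example explains why additional smoothness stops helping when $p\ge4$. It is a cycle with a double root and a slowly drifting frequency. Let $f\ge0$ be a nonzero $C^\infty$ function supported in $[0,1/4]$ with $\int f^2\le1/2$, and put $\theta(\tau)=\pi/2+2\int_\tau^\infty f^2$.

**Theorem 5** *Let $p=4$ and assume (A.1). For large $n$ there are real functions $b_1,b_2$ with the following properties. They vanish for $\tau\ge1/3$, and they and each of their derivatives are $O(n^{-3/2})$. Let $a^\circ$ have characteristic polynomial*
$$\big(z^2-2z\cos\theta(\tau)+1\big)^2+b_1(\tau)z^3+b_2(\tau)z^2,$$
*and let $a_j=\rho^ja_j^\circ$ with $\rho\in[1/2,1]$. Then all roots of $P(\tau,\cdot)$ have modulus $\rho(1+O(n^{-3/4}))$, and for some $c>0$,*
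$$E|X_t|^2\ge c\,\rho^{2t}\exp\Big(2\sqrt n\int f\Big),\qquad n/3\le t\le n.$$

With $\rho=1-c_0n^{-1/2}$ and $c_0$ small, this model is stable at every date and each derivative of its coefficients is bounded. Its variance nevertheless grows exponentially in $\sqrt n$. The corresponding instability of moving multiple roots is known for hyperbolic equations (Colombini and Orrù, 1999).

## 3 Proofs and Lemmas

Throughout, $n$ is large. The constants $c,C>0$ may change from line to line and do not depend on $n$, $\delta$ or $a$. Let $\mathcal F_t=\sigma(\varepsilon_1,\dots,\varepsilon_t)$ and $\kappa=\max(1,p/r)$. Let $\Phi(t,s)$ be the product of companion matrices that maps $X_s$ to $X_t$ in the absence of errors. Fix a $C^\infty$ function $\phi:\mathbb R\to[0,1]$ supported in $[-1/2,1/2]$ with $\phi(0)=1$.

We use three elementary facts.

First, (A.3) bounds $a$. By (A.2), its Taylor polynomials are then bounded on unit intervals, so its derivatives up to order $\ell$ are bounded. In particular, (A.2) holds with every exponent in $[1,r]$, after changing $L$.

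Second, for bounded coefficients, $X_t-\Phi(t,t-p)X_{t-p}$ is the image of the last $p$ errors under a bounded unit triangular matrix. Hence, for $t\ge p$,
$$\operatorname{Var}(v'X_t\mid\mathcal F_{t-p})\ge c|v|^2,\qquad c\|\Phi(t,0)\|^2\le E|X_t|^2\le C\sum_{s=1}^t\|\Phi(t,s)\|^2.\tag{3}$$

Third, if $Z$ is a constant plus a linear combination of errors, (A.1) gives $EZ^4\le C(EZ^2)^2$. The Paley–Zygmund inequality then gives
$$\Pr\big(Z^2\ge\operatorname{Var}(Z)/2\big)\ge c.\tag{4}$$

The first lemma adapts to stable polynomials a type of estimate that goes back to Bronshtein (1979) for polynomials with real roots.

**Lemma 6** *Let $p\ge2$ and $a\in\mathcal A(\delta)$. For $1-\delta/2\le|z|\le1$ and almost every $\tau$,*
$$|\partial_\tau P(\tau,z)|\le C\delta^{-\kappa}|P(\tau,z)|.$$

**Proof.** We may assume $r\le p$, so that $\kappa r=p$. For $r=1$ the claim follows from $|P|\ge(\delta/2)^p$. Let $r>1$. Fix $\tau$ and $\omega=\arg z$, and put
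$$R(u,\mu)=e^{-\mathrm ip\omega}P\big(\tau+u,e^{\mathrm i\omega}(1-\delta+\mu)\big).$$
For every real $u$, this is a monic polynomial in $\mu$ whose roots have nonpositive real part. For $|\mu|\le1$,
$$R(u,\mu)=\sum_{l\le\ell,\ j\le p}c_{lj}u^l\mu^j+O(|u|^r),\qquad |c_{lj}|\le C,\quad c_{0p}=1.$$
For $0<y\le1$ define
$$N_l(y)=\max_j|c_{lj}|y^j,\qquad M(y)=\max_{1\le l\le\ell}\big(N_l(y)/N_0(y)\big)^{1/l}.$$
Each root $\mu_j$ of $R(0,\cdot)$ satisfies $|y-\mu_j|\ge\max(y,|\mu_j|)$. Thus $y^p\le N_0(y)\le2^p|R(0,y)|$, while $|\partial_uR(0,y)|\le pN_1(y)$. It therefore suffices to bound $y^\kappa M(y)$ uniformly over all such $R$ and $y$, and then take $y=|z|-1+\delta$.

Suppose instead that $\sup_yy^\kappa M(y)\to\infty$ along a sequence of polynomials $R$. As a function of $-\log y$, the quantity $\log(y^\kappa M(y))$ is continuous and piecewise linear, and it is bounded above at $y=1$. Its slopes are bounded. It has a bounded number of pieces, on each of which the maximizing indices are constant.

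Consider a stretch on which this function rises from half of a large value to that value without falling below the half. The stretch contains a piece with positive slope whose length tends to infinity. Let $y$ correspond to the midpoint of that piece. Then $y\to0$ and $y^\kappa M(y)\to\infty$.

Pass to a subsequence on which the maximizing index $d$ in $N_0$ and the maximizing pair $(l_0,j_0)$ in $M$ are fixed. For each fixed $x>0$ we eventually have
$$N_0(xy)=x^dN_0(y),\qquad M(xy)=x^{-\gamma}M(y),\qquad\gamma=(d-j_0)/l_0>\kappa\ge1.$$

Now consider $R(u/M(y),y\mu)/N_0(y)$. On bounded sets its Taylor remainder is $O(M(y)^{-r}y^{-p})\to0$. Its Taylor coefficients $q_{lj}$ satisfy $|q_{0d}|=|q_{l_0j_0}|=1$. They also satisfy $|q_{lj}|\le x^{d-\gamma l-j}$ eventually, for each fixed $x>0$. A further subsequence therefore converges locally uniformly to
$$Q(u,\mu)=\sum_{j+\gamma l=d}q_{lj}u^l\mu^j,$$
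where $q_{lj}$ now denotes the limit. By Hurwitz's theorem, the $d\ge2$ roots of $Q(u,\cdot)$ have nonpositive real part for every real $u$.

Since $\gamma>1$, there is no term with $j=d-1$. The roots thus sum to zero and are all purely imaginary. A term with $j=d-2$ must have $l=1$, so the sum of the squared roots is a constant times $u$. This sum is nonpositive for both signs of $u$, so it vanishes. All roots are then zero, which contradicts $|q_{l_0j_0}|=1$. ■

Integrating in $\tau$ gives
$$\|v\|_\tau\le\exp(C\delta^{-\kappa}|\tau-\tau'|)\,\|v\|_{\tau'}.\tag{5}$$

**Lemma 7** *Let $p\ge2$, assume (A.1), and let $a\in\mathcal A(\delta)$, with $n\delta^{1+\kappa}$ exceeding a sufficiently large constant. Then*
$$|\operatorname{Cov}(W_t,W_s)|\le C\delta^{1-2p}e^{-\delta|t-s|/4}.$$
*Moreover, with $k=\lceil C/\delta\rceil$, we have $\operatorname{Var}(v'X_t\mid\mathcal F_{t-k})\ge c\|v\|_{t/n}^2$ for all $t\ge k$.*

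**Proof.** Put $\varrho=1-\delta/2$. Define $\|v\|_{\tau,\varrho}$ as $\|v\|_\tau$, but with the integrand evaluated on the circle of radius $\varrho$. We first show that
$$\|v\|_\tau\le\|v\|_{\tau,\varrho}\le C\|v\|_\tau.\tag{6}$$
The left inequality holds because $v/P$ is a series in negative powers of $z$. For the right one, apply Lagrange interpolation to $v$ at the nodes $e^{\mathrm i(\omega+x+j\delta/p)}$, $0\le j<p$, and average over $0\le x\le\delta/p$. This gives
$$|v(\varrho e^{\mathrm i\omega})|^2\le C\delta^{-1}\int_0^\delta|v(e^{\mathrm i(\omega+x)})|^2dx.$$
These points lie within $2\delta$ of each other and at least $\delta/2$ from every root. The values of $|P|$ at them are therefore comparable, and integration in $\omega$ proves (6).

By Lemma 6, a change of $1/n$ in $\tau$ changes either norm by a factor at most $e^{\eta\delta}$. Here $\eta=C/(n\delta^{1+\kappa})$ is as small as we wish.

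Set $v^{(t)}=v$. Let $g_s$ be the first coordinate of $v^{(s)}$, and define $v^{(s-1)}(z)=zv^{(s)}(z)-g_sP(s/n,z)$. Repeated substitution of the model gives
$$v'X_t=\sum_{j=s+1}^tg_j\varepsilon_j+v^{(s)\prime}X_s.$$
In the identity $zv^{(s)}/P=g_s+v^{(s-1)}/P$, the last term contains only negative powers of $z$. It is thus orthogonal to the constant $g_s$ on both circles.

Write $E_s=\|v^{(s)}\|^2_{s/n,\varrho}$ and $F_s=\|v^{(s)}\|^2_{s/n}$. For $\eta\le1/4$, orthogonality gives
$$E_{s-1}\le e^{2\eta\delta}(\varrho^2E_s-g_s^2)\le e^{-\delta/2}E_s-g_s^2,\qquad F_s\le g_s^2+F_{s-1}+4\eta\delta E_{s-1}.$$
The first inequality implies $\sum_{j\le s}g_j^2\le E_s\le e^{-\delta(t-s)/2}E_t$. With (2), (6) and the Cauchy–Schwarz inequality, this proves the covariance bound. Summing the second inequality gives
$$F_t\le\sum_{j=t-k+1}^tg_j^2+C(e^{-\delta k/2}+\eta)F_t.$$
The last term is at most $F_t/2$ when $\delta k$ is large and $\eta$ is small. This proves the second claim. ■

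Real polynomials of degree at most three have no multiple nonreal roots, and this permits a smaller margin. The next proof uses classical quadratic Lyapunov functions for third-order equations (see Barbashin, 1970) and a variant of an integral estimate of Colombini et al. (1983).

**Lemma 8** *Let $p\in\{2,3\}$ and $r>p$, and assume (A.1). Let $\delta$ be a sufficiently large constant multiple of $\delta_n^*$, and let $a\in\mathcal A(\delta)$. For every $t\le n$ there is $t_0\in[t-C\delta^{-1}\log n,\,t]$ such that $E|X_s|^2\le C\delta^{-5}$ for all $s\in[t_0-1/\delta,\,t_0]$.*

**Proof.** Divide the roots of $P$ by $\varrho=1-\delta/2$, and add a root at zero if $p=2$. The resulting monic cubic governs $\varrho^{-t}W_t$ in the absence of errors. Write it as $\sum_{j=0}^3c_j(\tau)(z-1)^{3-j}(z+1)^j$. Each of its roots $\zeta$ satisfies $|\zeta|\le1-\delta/2$, and
$$2(z-\zeta)=(1+\zeta)(z-1)+(1-\zeta)(z+1).$$
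Multiplying these factors, with conjugates paired, shows that $c\delta^p\le c_j\le C$. The $c_j$ are affine in $a$ and inherit its smoothness.

Put $\alpha=c_1/c_0$, $\beta=c_2/c_0$ and $g=c_3/c_1$. The roots of $\lambda^3+\alpha\lambda^2+\beta\lambda+\alpha g$ are the numbers $(\zeta-1)/(\zeta+1)$. They have negative real parts and moduli in $[\delta/4,4/\delta]$. Together with the Routh–Hurwitz criterion, this gives
$$c\delta^2\le g\le\beta\le\alpha^2+\beta\le C\delta^{-2}.\tag{7}$$

Let $Ax=(x_2,x_3,-\alpha gx_1-\beta x_2-\alpha x_3)'$, and define
$$N(x)=(x_3+\alpha x_2)^2+g(x_2+\alpha x_1)^2+(x_3+gx_1)^2+(\beta-g)(2x_2^2+gx_1^2).$$
For fixed $\tau$, the derivative of $N$ along $\dot x=Ax$ is
$$-2\alpha(\beta-g)x_2^2-2\alpha(x_3+gx_1)^2\le0.$$

We compare $N$ with $N^\circ(x)=x_3^2+(\alpha^2+\beta)(x_2^2+gx_1^2)$. The identity
$$(g+\alpha^2)x_1=(x_3+gx_1)-(x_3+\alpha x_2)+\alpha(x_2+\alpha x_1)$$
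gives $g(g+\alpha^2)x_1^2\le CN$. It follows in turn that $x_3^2$, $\alpha^2x_2^2$ and $gx_2^2$ are at most $CN$, and so $N^\circ\le CN$. Conversely, each monomial in the expansion of $N$ is bounded in absolute value by $CN^\circ$. Hence
$$|\partial_\tau N|\le CN\sum_j|\partial_\tau\log c_j|,$$
and by (7) the condition number of $N$ is at most $C\delta^{-4}$.

Let $\mathsf F$ be the forward shift. Take as state $x(t)$ the result of applying $(\mathsf F+1)^2$, $\mathsf F^2-1$ and $(\mathsf F-1)^2$ to $\varrho^{-s}W_s$ at $s=t-2$. Without errors,
$$x(t)-x(t-1)=A\{x(t)+x(t-1)\},$$
where $A$ is evaluated at $t/n$. This step does not increase the form $N$ of date $t/n$. Consequently,
$$\|\Phi(t,s)\|\le C\delta^{-2}\varrho^{t-s}e^{T(s,t)},\qquad T(s,t)=C\int_{s/n}^{t/n}\sum_j|\partial_\tau\log c_j|\,d\tau.\tag{8}$$

To bound $T$, fix an interval $J$ and a dyadic level $y\in[c\delta^p,C]$. Cut $J$ into at most $1+|J|y^{-1/r}$ pieces of length at most $y^{1/r}$. On each piece, $c_j=q+O(y)$ and $c_j'=q'+O(y^{1-1/r})$ for a polynomial $q$ of degree at most $\ell$. Since $q$ has boundedly many monotone segments, the integral of $|c_j'|1\{c_j\le2y\}$ over the piece is at most $Cy$. Divide by $y$ and sum over pieces and levels. By the choice of $\delta$,
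$$T(s,t)\le C\delta^{-p/r}(t-s)/n+C\log n\le\delta(t-s)/8+C\log n.$$

Let $t_0$ minimize $T(0,s)-\delta s/4$ over $0\le s\le t$. Comparison with $s=t$ gives $t-t_0\le C\delta^{-1}\log n$. Comparison with $s\le t_0$ gives $T(s,t_0)\le\delta(t_0-s)/4$. The claim now follows from (8) and (3). ■

The least squares bound uses the block small-ball method of Simchowitz et al. (2018).

**Lemma 9** *Let $y_t=a(t/n)'x_{t-1}+u_t$, where $a$ satisfies (A.2), $(x_t,u_t)$ is adapted to $(\mathcal F_t)$, and $E[e^{\lambda u_t}\mid\mathcal F_{t-1}]\le e^{\nu^2\lambda^2/2}$ for all real $\lambda$. Fix $\tau_0\in[0,1]$, $h\le1/2$, $I=I(\tau_0)$ and a Hilbert norm $|\cdot|_*\ge2^{-p}|\cdot|$. Suppose that, for some $k\ge1$ and $c_*>0$,*
$$\Pr\big(|v'x_{t-1}|\ge c_*|v|_*\ \big|\ \mathcal F_{t-1-k}\big)\ge c_*\qquad(v\in\mathbb R^p,\ t\in I,\ t>k).\tag{9}$$
*Let $\hat q$ be the least squares polynomial on $I$, let $q_0$ be the Taylor polynomial of $a$ at $\tau_0$, and put $S=\sum_{t\in I}|x_{t-1}|^2$. There is $C=C(p,r,L,\nu,c_*)$ such that, if $nh\ge Ck\log n$, then with probability at least $1-Cn^{-3}$ either $S>n^{2r+p+1}$ or*
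$$\max_{|\tau-\tau_0|\le2h}|\hat q(\tau)-q_0(\tau)|_*^2\le C\,\frac{\log n+h^{2r}S}{nh}.$$

**Proof.** Put $m=nh$, $[q]=\max_{|\tau-\tau_0|\le2h}|q(\tau)|_*$ and $U(q)=(q(t/n)'x_{t-1})_{t\in I}$.

Fix $q$ with $[q]=1$. The function $|q(\cdot)|_*^2$ is a polynomial of degree at most $2\ell$. By equivalence of norms on such polynomials, it exceeds $c$ somewhere on the convex hull of $I/n$, and its derivative there is at most $C/h$. Thus $|q(t/n)|_*\ge c$ on a run of $cm$ consecutive dates in $I$.

Cut this run into blocks of $2k$ dates. In the second half of a block, consider the fraction of dates with $|U_t(q)|\ge c$. By (9), its conditional mean given the past before the block is at least $c_*$. Azuma's inequality gives
$$\Pr(|U(q)|^2\le cm)\le e^{-cm/k}.$$
For any fixed $q$, the variable $\exp(\lambda\langle U(q),u\rangle-\lambda^2\nu^2|U(q)|^2/2)$ has mean at most one. Taking $\lambda=1/(2\nu^2)$ gives
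$$\Pr\big(\langle U(q),u\rangle>|U(q)|^2/4+2\nu^2x\big)\le e^{-x}.$$

We have $|u|\le n$ except with probability at most $n^{-3}$. When $S\le n^{2r+p+1}$, the norm of the linear map $U$ is bounded by a fixed power of $n$. Both inequalities then extend from nets of polynomially small mesh, which have polynomially many points. So, outside an event of probability $Cn^{-3}$, the bound on $S$ implies
$$|U(q)|^2\ge cm[q]^2\quad\text{for all }q,\tag{10}$$
$$\langle U(q),u\rangle\le|U(q)|^2/4+C\log n\quad\text{whenever }[q]\le n^{r+p+2}.\tag{11}$$

Let $\Delta=\hat q-q_0$. The normal equations give $|U(\Delta)|^2=\langle U(\Delta),b+u\rangle$, where the vector $b$ of approximation errors satisfies $|b|^2\le Ch^{2r}S$. In particular $|U(\Delta)|\le|b|+|u|$, so (10) places $\Delta$ in the range of (11). Therefore $|U(\Delta)|^2\le2|b|^2+C\log n$, and a second use of (10) finishes the proof. ■

The last lemma produces an explosion. Its main case is a parametric resonance, the mechanism behind the counterexamples of Colombini et al. (1983).

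**Lemma 10** *Let $p\ge2$, and suppose that $r\le p$ or $p\le4$. Let the errors be i.i.d. $N(0,1)$. There are $c_1,L_1>0$ such that the following holds for every sufficiently small $c_0>0$ and all large $n$. Put $\delta=c_0\delta_n^*$, $\rho=1-3\delta$ and $t_1=\lceil n/3\rceil$. There are $a\in\mathcal A(2\delta)$, with $L=L_1$, and a polynomial $D\in\{z-\rho,\ z^2+\rho^2\}$ of degree $d<p$, such that:*

*(a) $E|X_{t_1}|^2\ge\exp(2c_1n\delta_n^*)$;*

*(b) $D$ divides $P(\tau,\cdot)$ for $\tau\ge1/3$, and $P(\tau,z)=z^{p-d}D(z)$ for $\tau\ge1/2$;*

*(c) $|a_p(\tau)|\ge1/2$ on $[1/3,5/12]$.*

**Proof.** All transitions below use fixed $C^\infty$ cutoff functions.

If $r>p=4$, use Theorem 5, whose proof does not rely on this lemma. There $P=(z^2+\rho^2)^2$ for $\tau\ge1/3$. Move one conjugate pair of roots radially to zero during $[5/12,1/2]$, and take $D=z^2+\rho^2$.

In the remaining cases $\delta_n^*=n^{-r/(r+p)}$. We first construct a differential equation that is unstable although all its frozen versions are stable. Let
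$$R_0(\lambda)=(\lambda^2+1)(\lambda+K)^{p-2},\qquad w=1/R_0'(\mathrm i),$$
with $K$ so large that $|\operatorname{Re}w|\le|w|/8$. For small $\epsilon$ and real $|y|\le\epsilon$, the roots of $R_0+y$ have real parts at most $\epsilon|w|/8+O(\epsilon^2)$.

Write $R_0(\partial_u)x+\epsilon\cos(2u)x=0$ as a first-order system with matrix $A-\epsilon\cos(2u)e_pe_1'$, where the $e_j$ are the coordinate vectors. Its transition matrix over one period is
$$e^{\pi A}\Big(I-\epsilon\int_0^\pi\cos(2u)e^{-uA}e_pe_1'e^{uA}du\Big)+O(\epsilon^2).$$
The matrix $e^{\pi A}$ has the semisimple double eigenvalue $-1$. Since $e_1'(\lambda-A)^{-1}e_p=1/R_0(\lambda)$, the compression of the integral to this eigenspace, in the eigenbasis of $A$, is
$$\frac\pi2\begin{pmatrix}0&w\\ \bar w&0\end{pmatrix}.$$
To first order, a semisimple eigenvalue splits according to the eigenvalues of the compressed perturbation (Kato, 1966, Chapter II). One multiplier therefore has modulus $1+\epsilon\pi|w|/2+o(\epsilon)$.

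Fix a small $\epsilon$, and put $R(\lambda)=R_0(\lambda+\epsilon|w|/4)$. For $|y|\le\epsilon$, the roots of $R+y$ lie in a compact subset of the open left half-plane. The equation $R(\partial_u)x+\epsilon\cos(2u)x=0$ still has a multiplier of modulus greater than one.

We now discretize. Let $M=\lceil1/\delta_n^*\rceil$ and $\eta=\pi/M$, and let $\varsigma>0$ be a small constant. For $\tau\le1/3-2\varsigma$ set
$$P(\tau,z)=\eta^p\big\{R\big((z-1)/\eta\big)+\epsilon\cos(2n\eta\tau)\big\}.$$
Continue as follows:

- On $[1/3-2\varsigma,1/3-\varsigma]$, switch off the cosine.
- On $[1/3-\varsigma,1/3]$, move all roots along straight lines to $\rho$.
- On $[5/12,1/2]$, move $p-1$ of the roots to zero.

Take $D=z-\rho$. For small $c_0$, all roots stay in the disc of radius $\rho$. The Hölder constant is bounded because $\eta^p(n\eta)^r\le C$. Properties (b) and (c) are immediate.

For (a), use the coordinates $\eta^{-j}(\mathsf F-1)^jW_{t-p+1}$, $0\le j<p$, where $\mathsf F$ is the forward shift. This change of coordinates has condition number $O(\eta^{-p})$. Up to date $n(1/3-2\varsigma)$, the recursion without errors is the Euler scheme with step $\eta$ for the unstable equation, and it has period $M$. Its one-period matrix converges to that of the equation, so its spectral radius is at least $e^c$.

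The complete periods thus produce a matrix of norm at least $e^{cn\eta}$. At most $2\varsigma n+M+1$ steps remain before $t_1$. Each is $I+O(\eta)$ and costs a factor of at most $e^{C\eta}$. Choose $\varsigma$ small and apply (3). ■

**Proof of Theorem 1.** *(i)* The classes are nested, so we may take $\delta=C\delta_n^*$. Let $h=(\log n)^2/n$. By (3) and (4), condition (9) holds with the Euclidean norm and $k=p$. Lemma 9 and a union bound show that, with probability tending to one, $|\hat a_h-a|^2\le C/\log n$ at every quiet point.

Fix $\tau\in(0,1)$. We claim that there is a nonrandom grid point $\tau_n=\tau+o(1)$ with $ES(\tau_n)\le n^{2r-c}$, uniformly in $a$.

If $r\le p$ or $p\ge4$, then $\delta_n^*=n^{-1/(1+\kappa)}$. The claim follows from Lemma 7, because $2p/(1+\kappa)<2r$. Otherwise it follows from Lemma 8, because $nh=o(1/\delta)$, $\delta^{-1}\log n=o(n)$ and $5r/(r+p)<2r$.

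By Markov's inequality, $\tau_n$ is quiet with probability tending to one. Apply this to each point of an arbitrarily fine finite grid. The result follows because the functions $a$ are uniformly Lipschitz.

*(ii)* If $r>p>4$, set $a_5=\dots=a_p=0$ and reduce to $p=4$, which has the same $\delta_n^*$. We may take $\delta=c_0\delta_n^*$. Start from the function in Lemma 10, and put $t_2=\lceil2n/3\rceil$ and $G=\exp(c_1n\delta_n^*)$. Note that $G$ grows faster than any power of $n$.

We shall add bumps of height $O(n^{-r})$ and width $1/n$. These increase the Hölder constant by a bounded amount. They also keep the roots within radius $1-\delta$, by Rouché's theorem: the unperturbed polynomials have modulus at least $\delta^p$ on that circle, and $n^{-r}=o(\delta^p)$.

*Step 1: the process is still large at $t_2$.* By (a), there is $s_0\le t_1$ with $|\Phi(t_1,s_0)e_1|\ge G/\sqrt n$. By (c), the next $p$ companion matrices have bounded inverses. This response therefore stays above $cG/\sqrt n$ until date $t_1+p$.

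By (b), the model without errors has a real solution for $t>t_1$ that decays at the exact rate $\rho$. Its state at $t_1+p$, normalized to length one, can be reached from a zero state at $t_1$ by $p$ bounded inputs. Hence some $t_*\in(t_1,t_1+p]$ satisfies $|\Phi(t_2,t_*)e_1|\ge c\rho^n$.

Let $j$ index a coordinate of $\Phi(t_*-1,s_0)e_1$ of largest absolute value. Adding $n^{-r}\phi(n\tau-t_*)$ to $a_j$ changes $\Phi(t_2,s_0)e_1$ by exactly
$$n^{-r}\big(e_j'\Phi(t_*-1,s_0)e_1\big)\,\Phi(t_2,t_*)e_1.$$
So, either with or without this bump, $|\Phi(t_2,s_0)e_1|\ge cn^{-r-1/2}\rho^nG$. Keep such a choice.

Let $Z_t=(W_t,\dots,W_{t-d+1})'$. After date $n/2$ the recursion has order $d$, and its companion matrix has a bounded inverse. Thus $|X_{t_2}|\le C|Z_{t_2}|+O_P(1)$. The error $\varepsilon_{s_0}$ has a bounded density and is independent of the other errors. For small $c_0$ it follows that
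$$\Pr(|Z_{t_2}|\ge G^{1/2})\to1.\tag{12}$$

*Step 2: two priors.* Let $\xi_t$, $t_2<t\le n$, be uniform on $[-n^{-r},n^{-r}]^d$, independent of each other and of the errors. Set $\xi_t=0$ for other $t$. Put $\xi(\tau)=\sum_t\xi_t\phi(n\tau-t)$ and
$$D_\tau(z)=D(z)-\sum_{j=1}^d\xi(\tau)_j\,z^{d-j}.$$
Let $\chi:\mathbb R\to[0,1/2]$ be smooth, equal to zero for $\tau\le3/4$ and to $1/2$ for $\tau\ge1$. For $\iota\in\{0,1\}$ and $\tau\ge1/2$, replace the characteristic polynomial by
$$z^{p-d-1}\{zD_\tau(z)-\iota\chi(\tau)D_{\tau-1/n}(z)\}=z^{p-d-1}(z-\iota\chi(\tau))D(z)+O(n^{-r}).$$
For $L\ge L_0$, this defines two priors on $\mathcal A(\delta)$. Let $\bar a\in\mathbb R^d$ be the autoregressive coefficients of $D$. Under prior $\iota$ we have $a_1(1)=\bar a_1+\iota/2+O(n^{-r})$, and for $t>t_2$,
$$W_t=(\bar a+\xi_t)'Z_{t-1}+Y_t,\qquad Y_t=\iota\chi(t/n)Y_{t-1}+\varepsilon_t.$$
The process $Y$ depends only on the errors, and $E|Y_t|\le C$.

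*Step 3: the priors are indistinguishable.* Define a reference process that agrees with $W$ up to $t_2$ and then follows $W_t^\circ=(\bar a+\xi_t)'Z_{t-1}^\circ$. Its law does not depend on $\iota$.

In a basis with bounded condition number, the companion matrix of $D$ is $\rho$ times an orthogonal matrix. On the event in (12), and for small $c_0$, we therefore have
$$|Z_t^\circ|\ge c(\rho-Cn^{-r})^nG^{1/2}\ge G^{1/4},\qquad t_2\le t\le n.$$

Condition on all the errors. If the two processes share the state $z$ at date $t-1$, the laws of their next values differ by the shift $Y_t$. Each next value contains an independent uniform summand on an interval of length $2n^{-r}\max_j|z_j|$. The total variation distance between the two laws is thus at most $Cn^r|Y_t|/|z|$.

Couple the processes maximally at each step. The probability that they ever differ is at most
$$o(1)+Cn^{r+1}G^{-1/4}\to0.$$
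The two mixture laws of the data are therefore at total variation distance $o(1)$. An estimate of $a_1(1)$ with error below $1/5$ would identify $\iota$, so its failure probabilities under the two priors sum to at least $1-o(1)$. ■

**Proof of Theorem 2.** Write $m=nh$. The choice of $h$ gives
$$\psi_n^2=\log n/m=h^{2r}\delta^{1-2p},\qquad (m\delta)^{2r+1}=(n\delta^{1+p/r})^{2r}\log n.$$
The condition on $\delta$, or the one in Remark 3.2, implies
$$h\le\delta^\kappa,\qquad m\delta\ge C'\log n,\tag{13}$$
where $C'$ can be made as large as we wish. In particular, Lemma 7 applies.

There are at most $n^2$ distinct windows. Choose a centre $\tau_0$ for each. By (5) and (13), the norms $\|\cdot\|_\tau$ with $|\tau-\tau_0|\le2h$ are comparable. Lemma 7 and (4) then give (9) with $|\cdot|_*=\|\cdot\|_{\tau_0}$ and $k=\lceil C/\delta\rceil$.

Under (A.1), the Hanson–Wright inequality (Rudelson and Vershynin, 2013) implies that, for any matrix $B$ and any $x>0$,
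$$\Pr\big(|B\varepsilon|^2>C(\operatorname{tr}BB'+x\|BB'\|)\big)\le2e^{-x}.$$
Take $B\varepsilon$ to be the vector of observations that enter $S(\tau_0)$. By Lemma 7, $\operatorname{tr}BB'\le Cm\delta^{1-2p}$ and $\|BB'\|\le C\delta^{-2p}$. By (13), $S(\tau_0)\le Cm\delta^{1-2p}$ with probability at least $1-2n^{-3}$.

Lemma 9 now bounds $\hat q-q_0$ by $C\psi_n$ in the prediction norm. By (2), the Taylor remainder obeys the same bound. A union bound over the windows proves the first claim.

For the lower bound, let $P_0(z)=(z-1+2\delta)^p$, and put
$$P_j(\tau,z)=P_0(z)-c_2h^r\phi(\tau/h-j+1/2),\qquad 1\le j\le J=\lfloor1/h\rfloor.$$
Since $h^r\le\delta^p$, for small $c_2$ these polynomials define members of $\mathcal A(\delta)$. Their prediction norms are within a factor two of that of $P_0$.

We have $\int|P_0(e^{\mathrm i\omega})|^{-2}d\omega\ge c\delta^{1-2p}$. The hypotheses are therefore separated by $cc_2\psi_n$ in the supremum over $\tau$ of the prediction norm of $P_0$. By Lemma 7, the Kullback–Leibler divergence of model $j$ from model $0$ is at most
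$$Cc_2^2mh^{2r}\delta^{1-2p}=Cc_2^2\log n,$$
while $\log J\ge c\log n$.

We use Fano's inequality in the following form (Tsybakov, 2009, Theorem 2.5). If $J\to\infty$ and these divergences are at most $(\log J)/10$, then eventually every estimator errs by at least half the separation with probability at least $1/2$ under some hypothesis. Taking $c_2$ small completes the proof. ■

**Proof of Theorem 4.** Divide the model equation by $(1+W_{t-1}^2)^{1/2}$. The regressor becomes $x_{t-1}=W_{t-1}(1+W_{t-1}^2)^{-1/2}$, so $S\le2nh+1$. The new error is conditionally sub-Gaussian with the same constant $\nu$.

By (4), $\Pr(|W_{t-1}|\ge\sigma/2\mid\mathcal F_{t-2})\ge c$ for $t\ge2$, whatever the coefficient and initial value. Thus (9) holds with $k=1$. Lemma 9 and a union bound over the windows give a uniform error of order $\sqrt{\log n/(nh)}+h^r$. ■

**Proof of Theorem 5.** Define
$$y(\tau)=\exp\Big(\mathrm in\int_0^\tau\theta+(1+\mathrm i)\sqrt n\int_0^\tau f\Big).$$
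For $0\le j\le4$, Taylor's formula gives
$$\frac{y(\tau-j/n)}{y(\tau)}=e^{-\mathrm ij\theta}\Big\{1-\frac{j(1+\mathrm i)f}{\sqrt n}+\frac{j^2\big((1+\mathrm i)^2f^2+\mathrm i\theta'\big)}{2n}\Big\}+O(n^{-3/2}).$$
Each $\tau$-derivative of the remainder is also $O(n^{-3/2})$. Since $\theta'=-2f^2$, the term of order $1/n$ vanishes.

Write $(z^2-2z\cos\theta+1)^2=\sum_{j=0}^4\alpha_jz^{4-j}$. Because $e^{\mathrm i\theta}$ is a double root,
$$\sum_j\alpha_je^{-\mathrm ij\theta}=\sum_jj\alpha_je^{-\mathrm ij\theta}=0.$$
The residual $\sum_j\alpha_jy(\tau-j/n)/y(\tau)$ and its derivatives are therefore $O(n^{-3/2})$. The residual vanishes for $\tau\ge1/3$.

The ratios for $j=1,2$ converge to $e^{-\mathrm i\theta}$ and $e^{-2\mathrm i\theta}$. These are uniformly linearly independent over $\mathbb R$, since $\theta\in[\pi/2,\pi/2+1]$. There are thus unique real $b_1,b_2$ that cancel the residual, and they have the stated size. By Rouché's theorem they move the double roots by $O(n^{-3/4})$.

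The sequence $\rho^ty(t/n)$ is now an exact solution of the model without errors. Its initial state is bounded, and for $t\ge n/3$ its modulus is $\rho^t\ex(\sqrt n\int f)$. The lower bound in (3) completes the proof. ■
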